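# The Exact Order of the Stochastic Maximum Principle along Minimizing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control problem for a diffusion need not have a solution. This paper determines how fast the error in Peng's maximum principle must vanish along its minimizing sequences. The state is finite dimensional, the control set may be nonconvex, and the control may enter the diffusion coefficient. The data are Lipschitz and uniformly of Hölder class $C^s$ in the state, with $2<s\le4$.

We prove that every $\varepsilon$-optimal control satisfies the principle with mean error $O(\varepsilon^{(s-2)/s})$, and that this exponent is best possible for every $s$. Thus the known exponent $1/3$ is exact for Lipschitz second derivatives, while one more derivative gives the deterministic exponent $1/2$. The estimate follows from a stronger bound, in $L^{s/(s-2)}$, on a normalized and truncated pointwise error. This bound extends to finitely many constraints on expectations. It also yields a conceptual algorithm along whose entire sequence that error tends to zero almost everywhere.

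## 1. Introduction

In many control problems a decision affects the size of the noise as well as the mean motion. This happens when one selects an investment or switches a plant between operating modes. The available decisions often form a nonconvex set, and good strategies may have to alternate among them ever more rapidly.

Such problems have the form

$$P:\quad \inf\{J(u)\mid u\in\mathcal U\},\qquad J(u)=E\Big[\int_0^T f(t,x_t,u_t)\,dt+g(x_T)\Big],\tag{1.1}$$

where $x_0$ is given and

$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t.\tag{1.2}$$

The infimum need not be attained. Polak and Wardi [1] proposed to handle this difficulty by stating necessary conditions for minimizing sequences, in terms of *optimality functions* that must tend to zero. They observed that such functions can serve, loosely, to detect approximate solutions. Their last example is the integrated error in Pontryagin's principle.

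For $P$, the corresponding function $\Theta(u)\le0$ is minus the mean integrated error in the maximum principle of Peng [2,3]. To use it as a detector, one must know how large $|\Theta(u)|$ can be at an $\varepsilon$-optimal control.

Without noise, the answer is of order $\varepsilon^{1/2}$ [4,5]. With control in the diffusion, and data with Lipschitz second derivatives, Zhou [6] obtained every exponent below $1/3$. Meng and Shen [7] reached $1/3$ itself. These proofs use Ekeland's principle, and they lose accuracy because changing a control for a time $\rho$ moves the state by $\sqrt\rho$. To our knowledge, $1/3$ has remained the best exponent for the general problem, and it was not known whether the loss is real.

We show that the answer depends on the smoothness of the data. Suppose that they are Lipschitz and uniformly $C^s$ in the state, in the sense of Assumption 2.1, with $2<s\le4$. Put $r=s/(s-2)$, and let $\hat\gamma_t$ be the pointwise error in Peng's principle, normalized and truncated as in (2.6). We prove that every control satisfies

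$$E\int_0^T\hat\gamma_t^{\,r}\,dt\le C\big(J(u)-\inf J\big),\qquad |\Theta(u)|\le C\big(J(u)-\inf J\big)^{(s-2)/s}.\tag{1.3}$$

The exponents are exact for each $s$, even with nondegenerate noise. Further smoothness does not improve the exponent $1/2$.

We also treat locally minimizing sequences and constraints, and we derive a strong variation algorithm in the tradition of Mayne and Polak [8]. Earlier stochastic methods of successive approximation appear in [9,10]. The closest is that of Ji and Xu [10], which uses spike variations.

Our proof spreads a variation finely over time, with a random density. In the limit, the displacement of order $\sqrt\rho$ is driven by a Brownian motion independent of $W$. Reversing the sign of that motion leaves the expected cost unchanged, so the cubic terms cancel.

The limiting system is a special case of the known relaxation by martingale measures [11,12]. Averaging over a reflection is the familiar antithetic device of simulation; see, e.g., [13]. The new step is an expansion of the cost that is uniform over all controls and all sufficiently small adapted densities.

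## 2. Minimizing Sequences and Mixed Controls

Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)$. We write $E_t$ for conditional expectation given $\mathcal F_t$, and $\nu$ for the measure $dt\times\mathbb P$. Integrals without limits are taken over $[0,T]$.

Let $U$ be a separable metric space, and let $\mathcal U$ be the set of progressively measurable $U$-valued processes. The state lies in $\mathbb R^n$, and $\sigma$ has columns $\sigma^1,\dots,\sigma^m$. Fix

$$s\in(2,4],\qquad r\triangleq s/(s-2)\in[2,\infty).$$

**Assumption 2.1:** The data may be random. For fixed $(x,v)$, the functions $b,\sigma,f$ are progressively measurable and $g$ is $\mathcal F_T$-measurable. Each $\phi\in\{b,\sigma,f,g\}$ is continuous in $(x,v)$ and twice continuously differentiable in $x$. There is a constant $L$ such that, uniformly in all arguments:

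(i) $|\phi(t,0,v)|+|\phi_x|+|\phi_{xx}|\le L$;

(ii) if $s\le3$, then $\phi_{xx}$ is Hölder continuous in $x$ with exponent $s-2$ and constant $L$;

(iii) if $s>3$, then $\phi_{xxx}$ exists, is bounded by $L$, and is Hölder continuous in $x$ with exponent $s-3$ and constant $L$. □

This assumption is in force throughout. The letter $C$ denotes constants that depend only on $n,m,T,L,s,|x_0|$ and on the order of any moment being estimated.

We shall use a standard consequence of the Burkholder–Davis–Gundy and Gronwall inequalities. If an Itô process $Z$ starts at zero and all its coefficients are bounded by $C|Z_t|+c_t$, then

$$E\sup_t|Z_t|^\beta\le C\,E\int c_t^\beta\,dt,\qquad\beta\ge2.\tag{2.1}$$

It follows that all moments of $\sup_t|x_t|$ are bounded uniformly in $u$, and that $J$ is bounded. With the Cauchy–Schwarz inequality, it also gives

$$|J(u)-J(w)|\le C\,\nu\{u\ne w\}^{1/4}.\tag{2.2}$$

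We measure the distance between controls by

$$d(u,w)\triangleq\operatorname*{ess\,sup}_\omega\ \operatorname{Leb}\{t\mid u_t(\omega)\ne w_t(\omega)\}.$$

**Definition 2.1:** Let $\varepsilon\ge0$ and $\delta\in(0,T]$. A control $u$ is *$(\varepsilon,\delta)$-optimal* if $J(u)\le J(w)+\varepsilon$ whenever $d(u,w)\le\delta$. A sequence $\{u_i\}$ is *locally minimizing* if, for some fixed $\delta$, each $u_i$ is $(\varepsilon_i,\delta)$-optimal and $\varepsilon_i\to0$. □

Since $J$ is bounded, this is equivalent to Definition 2.3 of [1] for the metric $d$. The choice $\delta=T$ gives ordinary $\varepsilon$-optimality.

Fix a control $u$ with state $x$. Its Hamiltonian is

$$H(t,x,v)\triangleq f(t,x,v)+\langle p_t,b(t,x,v)\rangle+\langle q_t,\sigma(t,x,v)\rangle.$$

The first and second adjoint processes solve

$$dp=-H_x\,dt+q\,dW,\qquad p_T=g_x(x_T),\tag{2.3}$$

$$\begin{aligned}dP={}&-\Big[b_x^\top P+Pb_x+\sum_j\big((\sigma_x^j)^\top P\sigma_x^j+(\sigma_x^j)^\top Q^j+Q^j\sigma_x^j\big)+H_{xx}\Big]dt\\&+\sum_jQ^j\,dW^j,\qquad P_T=g_{xx}(x_T).\end{aligned}\tag{2.4}$$

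Here derivatives are evaluated at $(t,x_t,u_t)$. These linear backward equations have unique square integrable adapted solutions, and $P$ and the $Q^j$ are symmetric [3, Chaps. 3 and 7].

**Definition 2.2:** For $v\in U$, put $\tilde\sigma=\sigma(t,x_t,v)-\sigma(t,x_t,u_t)$ and

$$\Delta_t(v)\triangleq H(t,x_t,v)-H(t,x_t,u_t)+\tfrac12\operatorname{tr}(\tilde\sigma^\top P_t\tilde\sigma).$$

The *pointwise error* and the *optimality function* are

$$\gamma_t\triangleq-\inf_{v\in U}\Delta_t(v)\ge0,\qquad\Theta(u)\triangleq-E\int\gamma_t\,dt.\tag{2.5}$$

With $\lambda_t\triangleq1+\sup_v\big(|b(t,x_t,v)|^2+|\sigma(t,x_t,v)|^2\big)$, we also set

$$\hat\gamma_t\triangleq\min\{1,\gamma_t/\lambda_t\},\qquad\Gamma(u)\triangleq E\int\hat\gamma_t^{\,r}\,dt.\tag{2.6}$$

□

The infimum and supremum can be taken over a countable dense set, so these processes are progressively measurable. We have $\lambda_t\le C(1+|x_t|^2)$, and $\lambda$ is bounded if $b$ and $\sigma$ are. Peng's principle states that $\gamma=0$, $\nu$-a.e., at an optimal control. For deterministic problems with terminal cost, $\Theta$ is the function in Proposition 4.5 of [1].

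We now adjoin an independent $m$-dimensional Brownian motion $B$, on a product space. Controls remain adapted to $(\mathcal F_t)$.

**Proposition 2.1:** For every control, $|p_t|+|P_t|\le C$. If $\Lambda\ge0$ is continuous and adapted to the filtration of $(W,B)$, then

$$E\int(1+|q_t|^2+|Q_t|^2)\Lambda_t\,dt\le C\,E\sup_t\Lambda_t.\tag{2.7}$$

Furthermore,

$$|\Theta(u)|\le C\,\Gamma(u)^{1/r}.\tag{2.8}$$

**Proof:** Let $(Y,Z)$ solve a linear backward equation with bounded coefficients and forcing term $k$. Itô's formula for $e^{ct}|Y_t|^2$, with $c$ large, gives

$$|Y_t|^2+E_t\int_t^T|Z_\tau|^2d\tau\le C\,E_t\Big[|Y_T|^2+\int_t^T|k_\tau|^2d\tau\Big].$$

Apply this first to (2.3), where $k=f_x$ is bounded. Then apply it to (2.4), where $|k|=|H_{xx}|\le C(1+|q|)$. We obtain the bounds on $p$ and $P$, and also

$$E_t\int_t^T(1+|q_\tau|^2+|Q_\tau|^2)\,d\tau\le C.$$

By independence, this bound holds for the enlarged filtration too.

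Let $\Lambda^*$ be the running maximum of $\Lambda$, and freeze it at the left endpoints of a dyadic grid. The resulting process is a sum of terms $\eta_i1_{(t_i,T]}$, where $\eta_i\ge0$ is known at time $t_i$ and $\sum_i\eta_i\le\Lambda_T^*$. Condition each term at time $t_i$ and refine the grid. Monotone convergence gives (2.7).

Since $\gamma\le C(1+|q|)(1+|x|^2)$, (2.7) shows that $E\int\gamma^2dt\le C$. On $\{\hat\gamma<1\}$ we have $\gamma=\lambda\hat\gamma$, while $\nu\{\hat\gamma=1\}\le\Gamma(u)$. Hölder's inequality therefore gives

$$|\Theta(u)|\le C\Gamma(u)^{1/r}+C\Gamma(u)^{1/2}.$$

Since $r\ge2$ and $\Gamma(u)\le T$, (2.8) follows. □

Next we define the variations. Let $u,v\in\mathcal U$, and let $\rho$ be an $(\mathcal F_t)$-progressively measurable process with values in $[0,1]$. Suppressing $t$, write

$$\phi^u(x)=\phi(t,x,u_t),\qquad\tilde\phi=\phi^v-\phi^u,\qquad\phi^\rho=\phi^u+\rho\tilde\phi,\qquad a=\sqrt{\rho(1-\rho)}.$$

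**Definition 2.3:** The *mixed control* $(u,v,\rho)$ has the state

$$dX=b^\rho(X)\,dt+\sigma^\rho(X)\,dW+a\,\tilde\sigma(X)\,dB,\qquad X_0=x_0,\tag{2.9}$$

and the cost $J(u,v,\rho)\triangleq E\big[\int f^\rho(X)\,dt+g(X_T)\big]$. □

For $N$ a power of two, put $\tau=T/N$ and $t_i=i\tau$. Let $\mathcal P_N$ be the $\sigma$-field generated by the sets $(t_i,t_{i+1}]\times A$, where $A$ is determined by $W_{t_0},\dots,W_{t_i}$. Let $\rho_N$ be the conditional expectation of $\rho$ given $\mathcal P_N$, under $\nu/T$. Denote its value on $(t_i,t_{i+1}]$ by $\rho_{N,i}$. Define an ordinary control by

$$u^N=v\ \text{ on }\ I_N\triangleq\bigcup_i\,(t_i,\ t_i+\tau\rho_{N,i}],\qquad u^N=u\ \text{ elsewhere}.\tag{2.10}$$

The following is a version of the chattering lemma (cf. [11,12]). We prove it because we need controls adapted to the original Brownian motion.

**Proposition 2.2:** We have $d(u,u^N)\le T\operatorname{ess\,sup}\rho$, and $J(u^N)\to J(u,v,\rho)$. For each $N$, the controls (2.10) constructed from $(u,v,\rho)$ and $(u,v',\rho')$ differ on a set of measure at most

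$$\nu\{v\ne v'\}+E\int|\rho-\rho'|\,dt.\tag{2.11}$$

**Proof:** The bound on $d$ and (2.11) hold because conditional expectation is a contraction in $L^\infty$ and in $L^1$.

The fields $\mathcal P_N$ increase and generate the progressive $\sigma$-field up to $\nu$-null sets. For $\phi=b,\sigma,f$, let $\phi_N^u(x)$ and $\phi_N^v(x)$ be the conditional expectations of $\phi^u(x)$ and $\phi^v(x)$ given $\mathcal P_N$. Defining them first for rational $x$, we can choose them $L$-Lipschitz in $x$. Put $a_N=\sqrt{\rho_N(1-\rho_N)}$. By martingale convergence and the common Lipschitz bound, the uniformly bounded processes

$$e_N=|\rho_N-\rho|+|a_N-a|+\sum_{\phi=b,\sigma,f}\ \sum_{w=u,v}\ \sup_x\frac{|\phi_N^w(x)-\phi^w(x)|}{1+|x|^2}$$

tend to zero in measure. In the same way, $g_N(x)=E[g(x)\mid W_{t_0},\dots,W_{t_N}]$ approximates $g$.

Put $w_i=W_{t_{i+1}}-W_{t_i}$. Consider the recursion, with $Y_0=x_0$,

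$$Y_{i+1}=Y_i+\tau\big(b_N^u+\rho_{N,i}\tilde b_N\big)(Y_i)+\sigma_N^u(Y_i)\,w_i+\tilde\sigma_N(Y_i)\,\zeta_i,\tag{2.12}$$

and the cost

$$E\Big[\sum_i\tau\big(f_N^u+\rho_{N,i}\tilde f_N\big)(Y_i)+g_N(Y_N)\Big].\tag{2.13}$$

At step $i$, the coefficients take their values on $(t_i,t_{i+1}]$. We make two choices of $\zeta_i$:

$$\zeta_i=W_{t_i+\tau\rho_{N,i}}-W_{t_i},\qquad\text{or}\qquad\zeta_i=\rho_{N,i}w_i+a_{N,i}(B_{t_{i+1}}-B_{t_i}).$$

With the first choice, (2.12) is an Euler scheme for the state of $u^N$, in which the indicator of $I_N$ is kept exactly. With the second, it is an Euler scheme for (2.9).

In either case, apply (2.1) to the difference between the state and the continuous interpolation of the scheme. Using the uniform moment bounds, we find that the mean square of the maximal error is at most

$$C\tau+C\Big(E\int e_N^4\,dt\Big)^{1/2},$$

which tends to zero. Hence (2.13) equals $J(u^N)+o(1)$ for the first choice and $J(u,v,\rho)+o(1)$ for the second.

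For both choices, conditionally on the past at time $t_i$, the vector $(w_i,\zeta_i)$ is centered Gaussian with covariance

$$\tau\begin{pmatrix}1&\rho_{N,i}\\ \rho_{N,i}&\rho_{N,i}\end{pmatrix}\otimes I_m.$$

Since $\rho_{N,i}$ is a function of $w_0,\dots,w_{i-1}$, the sequence $(w_i,\zeta_i)_i$ has the same law in both cases. The random variable in (2.13) is a fixed function of that sequence. The two values of (2.13) are therefore equal. □

## 3. Unconstrained Minimization

We begin with the expansion on which the rest of the paper depends.

**Proposition 3.1:** There is a constant $C_0$ such that every mixed control with $\theta_t\triangleq\sqrt{\rho_t\lambda_t}\le1$ satisfies

$$\Big|J(u,v,\rho)-J(u)-E\int\rho_t\Delta_t(v_t)\,dt\Big|\le C_0\,E\int\theta_t^s\,dt.\tag{3.1}$$

Here $\lambda$ and $\Delta$ belong to $u$, and $C_0$ does not depend on $u,v,\rho$.

**Proof:** Put $M=E\int\theta^sdt$, so that $E\int\theta^\beta dt\le M$ for $\beta\ge s$. Along the state $x$ of $u$,

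$$\rho\le\theta^2,\qquad a\le\theta,\qquad\rho\big(|\tilde b(x)|+|\tilde\sigma(x)|\big)\le C\theta^2,\qquad a|\tilde\sigma(x)|\le C\theta.\tag{3.2}$$

*(a) Reflection.* Let $X^+$ solve (2.9), and let $X^-$ solve it with $-B$ in place of $B$. The data and $u,v,\rho$ do not depend on $B$, so both processes give the expected cost $J(u,v,\rho)$. Define $y$ and $z$ by

$$X^\pm=x+y\pm z.$$

By (3.2), the coefficients of $X^\pm-x$ are bounded by $C(|X^\pm-x|+\theta)$. Hence (2.1) gives

$$E\sup_t(|y_t|+|z_t|)^\beta\le CM,\qquad\beta\ge s.\tag{3.3}$$

For a function $\phi$ of the state, write

$$\phi^e=\tfrac12[\phi(X^+)+\phi(X^-)],\qquad\phi^o=\tfrac12[\phi(X^+)-\phi(X^-)].$$

Then

$$\begin{aligned}dy&=[(b^\rho)^e-b^u(x)]\,dt+[(\sigma^\rho)^e-\sigma^u(x)]\,dW+a\tilde\sigma^o\,dB,\\ dz&=(b^\rho)^o\,dt+(\sigma^\rho)^o\,dW+a\tilde\sigma^e\,dB.\end{aligned}\tag{3.4}$$

Bounded first and second derivatives give

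$$|\phi^e-\phi(x)|\le C(|y|+|z|^2),\qquad|\phi^o|\le C|z|.\tag{3.5}$$

Thus the coefficients of $y$ are bounded by $C(|y|+|z|^2+\theta^2)$. By (2.1), and (3.3) with $\beta=4$, we get $E\sup|y|^2\le CM$. Consequently,

$$\Lambda\triangleq|y|^2+|y|^s+|z|^s+|z|^4\qquad\text{satisfies}\qquad E\sup_t\Lambda_t\le CM.\tag{3.6}$$

*(b) Taylor estimates.* Suppose that $\phi$ satisfies the derivative bounds of Assumption 2.1, and put $s'=\min\{s,3\}$. Expand about $x+y$. Terms of odd order cancel in $\phi^e$, and terms of even order cancel in $\phi^o$. Therefore

$$\phi^e=\phi(x+y)+\tfrac12\phi_{xx}(x+y)(z,z)+O(|z|^s),\qquad\phi^o=\phi_x(x+y)z+O(|z|^{s'}).$$

Moving the Hessian from $x+y$ to $x$ introduces an error of at most $C|y|^{s'-2}|z|^2$. This is bounded by $C(|y|^s+|z|^s)$ if $s\le3$, and by $C(|y|^2+|z|^4)$ if $s>3$. Hence

$$\big|\phi^e-\phi(x)-\phi_x(x)y-\tfrac12\phi_{xx}(x)(z,z)\big|\le C\Lambda,\tag{3.7}$$

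$$|\phi^o-\phi_x(x)z|\le C\big(|y||z|+|z|^{s'}\big).\tag{3.8}$$

For $H^u$ and $\tilde H$, the estimates (3.5) and (3.7) hold with $C(1+|q|)$ in place of $C$.

*(c) The first adjoint.* Apply Itô's formula to $\langle p,X^\pm-x\rangle$, noting that $p$ has zero covariation with $B$. Here and in part (d), the stochastic integrals have mean zero by (2.7) and the moment bounds. Averaging the two identities gives

$$\begin{aligned}J(u,v,\rho)-J(u)={}&E\big[g^e-g(x_T)-g_x(x_T)y_T\big]\\&+E\int\big[(H^u)^e-H^u(x)-H^u_x(x)y\big]dt+E\int\rho\tilde H^e\,dt.\end{aligned}$$

We apply (3.7) to the first two terms. For the third, (3.2) and (3.5) give

$$\rho\,|\tilde H^e-\tilde H(x)|\le C\theta^2(1+|q|)(|y|+|z|^2)\le\theta^4+C(1+|q|^2)\Lambda.$$

By (2.7) and (3.6), it follows that

$$J(u,v,\rho)-J(u)=E\int\rho\tilde H(x)\,dt+\tfrac12E\Big[g_{xx}(x_T)(z_T,z_T)+\int H^u_{xx}(x)(z,z)\,dt\Big]+O(M).\tag{3.9}$$

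*(d) The second adjoint.* Write the equation for $z$ in (3.4) as

$$dz=(b_xz+e_0)\,dt+\sum_j(\sigma^j_xz+e_j)\,dW^j+(a\tilde\sigma(x)+e')\,dB,$$

with derivatives evaluated at $(t,x_t,u_t)$. By (3.5) and (3.8), for $0\le j\le m$,

$$|e_j|\le C\min\big\{|z|,\ |y||z|+|z|^{s'}+\theta^2|z|\big\},\qquad|e'|\le Ca(|y|+|z|^2).$$

Since $s\le s'+1\le4$, we obtain

$$|z||e_j|+|e_j|^2\le C(\Lambda+\theta^2|z|^2).$$

By (2.4) and Itô's formula for $\langle Pz,z\rangle$, the expectation of the square bracket in (3.9) equals

$$E\int\big[a^2\operatorname{tr}(\tilde\sigma^\top P\tilde\sigma)+R\big]dt.$$

Here $\tilde\sigma=\tilde\sigma(x)$, and

$$R=2\langle Pz,e_0\rangle+\sum_{j\ge1}\big(2\langle P\sigma_x^jz+Q^jz,e_j\rangle+\langle Pe_j,e_j\rangle\big)+2a\operatorname{tr}(\tilde\sigma^\top Pe')+\operatorname{tr}(e'^\top Pe').$$

Since $P$ is bounded, the preceding estimates and (3.2) give

$$|R|\le C(1+|Q|)(\Lambda+\theta^2|z|^2)+C\theta^2(|y|+|z|^2)\le C\theta^4+C(1+|Q|^2)\Lambda.$$

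Thus $E\int|R|\,dt\le CM$. Finally, $|a^2-\rho|\,|\tilde\sigma|^2=\rho^2|\tilde\sigma|^2\le C\theta^4$, so we may replace $a^2$ by $\rho$. Substitution in (3.9) proves (3.1). □

We now choose the density according to the pointwise error. Fix a dense sequence in $U$. Where $\gamma_t>0$, let $\bar v_t$ be its first member satisfying $\Delta_t(\bar v_t)\le-\gamma_t/2$. Elsewhere let $\bar v_t=u_t$. Then $\bar v\in\mathcal U$. Put

$$\bar\rho_t\triangleq\hat\gamma_t^{\,r-1}/\lambda_t.\tag{3.10}$$

Let $\rho=\kappa\bar\rho$, with $0<\kappa\le1$. Since $(r-1)s/2=r$, we have

$$\rho\le\theta^2\le\kappa,\qquad E\int\rho\,\Delta(\bar v)\,dt\le-\tfrac\kappa2\Gamma(u),\qquad E\int\theta^sdt=\kappa^{s/2}\Gamma(u).\tag{3.11}$$

Fix $\kappa_0\in(0,1]$ with $C_0\kappa_0^{s/2-1}\le1/4$. Proposition 3.1 yields

$$J(u,\bar v,\kappa\bar\rho)\le J(u)-\tfrac\kappa4\Gamma(u)\qquad\text{for }0<\kappa\le\kappa_0.\tag{3.12}$$

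**Theorem 3.1:** Under Assumption 2.1, every $(\varepsilon,\delta)$-optimal control satisfies

$$E\int\hat\gamma_t^{\,s/(s-2)}dt\le C\,\frac\varepsilon\delta,\qquad|\Theta(u)|\le C\Big(\frac\varepsilon\delta\Big)^{(s-2)/s}.\tag{3.13}$$

In particular, $\nu\{\hat\gamma\ge\ell\}\le C\varepsilon/(\delta\ell^r)$ for every $\ell>0$. Along every locally minimizing sequence, $\Gamma(u_i)\to0$ and $\Theta(u_i)\to0$.

**Proof:** Take $\kappa=\kappa_0\delta/T$, and construct $u^N$ from $(u,\bar v,\kappa\bar\rho)$. Proposition 2.2 gives $d(u,u^N)\le\delta$, so $J(u^N)\ge J(u)-\varepsilon$. Letting $N\to\infty$ and using (3.12), we obtain $\Gamma(u)\le4\varepsilon/\kappa$. The remaining statements follow from (2.8) and Markov's inequality. □

**Remark:** If $\sigma$ does not depend on the control, then $z=0$ in the proof of Proposition 3.1. Parts (ii) and (iii) of Assumption 2.1 are then unnecessary, and the theorem holds with $s=4$ and $r=2$. The dependence on smoothness is therefore due to the control of the noise. □

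We show next that Theorem 3.1 is exact.

**Proposition 3.2:** For every $s\in(2,4]$ there is a problem satisfying Assumption 2.1, with linear dynamics and a compact convex control set, that has the following property. For all $\eta,\pi\in(0,1]$, some control satisfies

$$J(u)-\inf J=\pi\eta^s,\qquad\nu\{\hat\gamma\ge\eta^{s-2}/2\}\ge\pi,\qquad|\Theta(u)|\ge2\pi\eta^{s-2}.\tag{3.14}$$

For $s=4$, the data are infinitely differentiable, with all derivatives bounded.

**Proof:** Take $T=2$, $U=[0,1]^2$, $f=0$, zero initial state, and

$$dx_1=u_1\,dW,\qquad dx_2=u_2\,dt,\qquad g(x)=\chi(x)\,(x_1^2-x_2^2)^2\,|x|^{s-4}.$$

Here subscripts denote coordinates, $g(0)=0$, and $\chi\ge0$ is a smooth compactly supported function equal to one for $|x|\le2$. The factor multiplying $\chi$ is homogeneous of degree $s$ and smooth away from zero, so Assumption 2.1 holds. For $s=4$ this factor is a polynomial. Clearly $\inf J=0$.

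Choose $A\in\mathcal F_1$ with probability $\pi$. Let $u=(0,\eta)$ on $(1,2]\times A$, and $u=0$ elsewhere. The terminal state is $(0,\eta1_A)$, so $J(u)=\pi\eta^s$.

On $(1,2]\times A$ we have $q=0$ and

$$P_{11}=g_{x_1x_1}(0,\eta)=(s-8)\eta^{s-2}.$$

Hence $\Delta_t((1,\eta))=P_{11}/2\le-2\eta^{s-2}$ on this set. Since $\lambda=3$, (3.14) follows. □

Taking $\pi=1$ and $\eta\to0$ shows that neither exponent in (3.13) can be improved. Varying $\pi$ shows that the bound on $\nu\{\hat\gamma\ge\ell\}$ has the correct order in both $\varepsilon$ and $\ell$.

The noise vanishes along these controls, but that is not the cause of the loss.

**Proposition 3.3:** For every $s\in(2,4]$ there is a scalar problem satisfying Assumption 2.1, with $1\le\sigma\le2$, and a family of controls $u^\eta$ such that, for small $\eta>0$,

$$J(u^\eta)-\inf J\le2\eta^s,\qquad|\Theta(u^\eta)|\ge\eta^{s-2}/100.$$

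**Proof:** Take $T=1$, $x_0=0$ and $b=g=0$. For $(\alpha,\eta)\in U=[1,2]\times(0,1]$, let

$$\sigma=\alpha,\qquad f=\eta^s\big(1+\cos(x/\eta)\big).$$

Then Assumption 2.1 holds and $\inf J=0$. Define $u^\eta$ by keeping $\eta$ constant and setting

$$\alpha_t=h(x_t/\eta),\qquad h(y)=\big(\tfrac58+\tfrac38\cos y\big)^{-1/2}.$$

The feedback is Lipschitz, so it defines an adapted control. Its cost is at most $2\eta^s$.

The function $(\cos y-\frac3{10})/h(y)^2$ has mean zero over a period. There is therefore a smooth periodic $\psi$ with $\frac12h^2\psi''=\cos y-\frac3{10}$. Itô's formula for $\psi(x_t/\eta)$ gives

$$P_t=-\eta^{s-2}E_t\int_t^1\cos(x_\tau/\eta)\,d\tau=-\tfrac3{10}(1-t)\eta^{s-2}+O(\eta^s).$$

Also, $E\int q^2dt\le E(\int f_x\,dt)^2\le\eta^{2s-2}$.

Let $v$ change $\alpha_t$ by $\pm\frac12$, staying in $[1,2]$, and leave $\eta$ unchanged. Then $\Delta_t(v_t)\le|q_t|/2+P_t/8$. Consequently,

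$$\Theta(u^\eta)\le-\tfrac3{160}\eta^{s-2}+O(\eta^{s-1}).\qquad\square$$

The same calculation is valid for $s=2$. Thus part (i) of Assumption 2.1 alone does not even force $\Theta$ to tend to zero along a minimizing sequence.

The descent inequality (3.12) also gives an algorithm. It is conceptual, since it assumes exact solution of the state and adjoint equations and exact evaluation of expectations. It does not require knowledge of $C_0$.

**Algorithm 3.1:** Choose $u_0\in\mathcal U$. Given $u_i$, set $u_{i+1}=u_i$ if $\Gamma(u_i)=0$. Otherwise proceed as follows.

*Step 1.* Compute $\bar v$ and $\bar\rho$ for $u_i$.

*Step 2.* Find the largest $\kappa\in\{1,\frac12,\frac14,\dots\}$ such that $J(u_i,\bar v,\kappa\bar\rho)\le J(u_i)-\kappa\Gamma(u_i)/4$.

*Step 3.* Double $N$ until the control (2.10) constructed from $(u_i,\bar v,\kappa\bar\rho)$ has cost at most $J(u_i)-\kappa\Gamma(u_i)/8$. Take this control as $u_{i+1}$. □

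**Theorem 3.2:** Under Assumption 2.1, Algorithm 3.1 is well defined, and

$$\sum_i\Gamma(u_i)\le C\big(J(u_0)-\inf J\big).\tag{3.15}$$

The errors $\hat\gamma$ of the controls $u_i$ tend to zero $\nu$-a.e. If $b$ and $\sigma$ are bounded, so do the errors $\gamma$. For every $\eta>0$, at most $C\eta^{-s/(s-2)}$ indices satisfy $|\Theta(u_i)|>\eta$.

**Proof:** By (3.12), Step 2 ends with $\kappa\ge\kappa_0/2$. By Proposition 2.2, Step 3 ends as well. Thus

$$J(u_{i+1})\le J(u_i)-\kappa_0\Gamma(u_i)/16,$$

and summation gives (3.15). By Tonelli's theorem, the sum over $i$ of the functions $\hat\gamma^{\,r}$ is finite $\nu$-a.e. This proves the statements on convergence. The last assertion follows from (2.8), (3.15) and the boundedness of $J$. □

No accumulation point, ordinary or relaxed, is needed in this theorem.

## 4. Constrained Minimization

Let $J_0,\dots,J_k$ be functionals of the form (1.1), with common dynamics and with data $(f_j,g_j)$ satisfying Assumption 2.1. Let $K\subset\mathbb R^k$ be nonempty, closed and convex. We consider

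$$\inf\{J_0(u)\mid u\in\mathcal U,\ (J_1(u),\dots,J_k(u))\in K\}.\tag{4.1}$$

This includes equality and inequality constraints. For $\mu\in\mathbb R^{k+1}$, let $\Delta^\mu$, $\Gamma_\mu$ and $\Theta_\mu$ be the quantities of Definition 2.2 for the cost $\sum_j\mu_jJ_j$. Since the adjoint equations are linear, $\Delta^\mu=\sum_j\mu_j\Delta^j$, where $\Delta^j$ belongs to $J_j$.

The following multiplier rule, of Fritz John type, needs no constraint qualification.

**Theorem 4.1:** Let $\varepsilon>0$ and $\delta\in(0,T]$. Suppose that $(J_1(u),\dots,J_k(u))$ lies within distance $\varepsilon$ of $K$, and that $J_0(u)\le J_0(w)+\varepsilon$ for every feasible $w$ with $d(u,w)\le\delta$. Then there is a unit vector $\mu\in\mathbb R^{k+1}$, with $\mu_0\ge0$, such that

$$\sum_{j\ge1}\mu_j\big(y_j-J_j(u)\big)\le C'\varepsilon\qquad\text{for all }y\in K,\tag{4.2}$$

$$\Gamma_\mu(u)\le C'\varepsilon,\qquad|\Theta_\mu(u)|\le C'\varepsilon^{(s-2)/s}.\tag{4.3}$$

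The constant $C'$ depends only on $k$, $\delta$ and the parameters on which $C$ depends.

**Proof:** Put $\mathbf J=(J_0,\dots,J_k)$ and $\mathcal K=(-\infty,J_0(u)-2\varepsilon]\times K$. Then $\mathbf J(u)$ lies within $3\varepsilon$ of $\mathcal K$. By hypothesis,

$$\mathbf J(w)\notin\mathcal K\qquad\text{whenever }d(u,w)\le\delta.\tag{4.4}$$

Call a pair $(v,\rho)$ *small* if $\theta^2\le\delta/T$ and $E\int\theta^sdt\le\varepsilon$. Let $D(v,\rho)$ be the vector with components $E\int\rho\Delta^j(v)\,dt$. Define

$$S=\operatorname{co}\{\mathbf J(u)+D(v,\rho)-y\mid(v,\rho)\text{ small},\ y\in\mathcal K\},\qquad R=\big(2C_0\sqrt{k+1}+2\big)\varepsilon.$$

We claim that $S$ does not contain the closed ball of radius $2R$ about zero.

Suppose that it does. Then finitely many points

$$e_i=\mathbf J(u)+D(v_i,\rho_i)-y_i,$$

with $(v_i,\rho_i)$ small and $y_i\in\mathcal K$, have a convex hull containing the ball $\{|e|\le R\}$. Triangulating this polytope gives continuous convex weights $\alpha_i(e)$ with $\sum_i\alpha_i(e)e_i=e$.

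Divide $[0,T]$ into equal intervals. Given convex weights $\alpha$, divide each interval into consecutive pieces of relative lengths $\alpha_i$. Let $(v^\alpha,\rho^\alpha)$ equal $(v_i,\rho_i)$ on the $i$th pieces.

As the intervals shrink, the integral of any function in $L^1[0,T]$ over the $i$th pieces tends to $\alpha_i$ times its full integral, uniformly in $\alpha$. This is clear for continuous functions and follows in general by density. We may therefore fix the intervals so that, for all $\alpha$,

$$\Big|D(v^\alpha,\rho^\alpha)-\sum_i\alpha_iD(v_i,\rho_i)\Big|\le\varepsilon,\qquad E\int(\theta^\alpha)^sdt\le2\varepsilon.$$

Let $w^{\alpha,N}$ be the control (2.10) constructed from $(u,v^\alpha,\rho^\alpha)$. Then $d(u,w^{\alpha,N})\le\delta$. By (2.2) and (2.11), the maps $\alpha\mapsto\mathbf J(w^{\alpha,N})$ are equicontinuous. Their convergence to $\mathbf J(u,v^\alpha,\rho^\alpha)$ is therefore uniform in $\alpha$. Fix $N$ so that the error is at most $\varepsilon$.

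By Proposition 3.1, the continuous map

$$e\longmapsto e-\Big(\mathbf J(w^{\alpha(e),N})-\sum_i\alpha_i(e)y_i\Big)$$

sends $\{|e|\le R\}$ into itself. Brouwer's theorem gives a fixed point, at which $\mathbf J(w^{\alpha(e),N})\in\mathcal K$. This contradicts (4.4) and proves the claim.

Separate the convex set $S$ from a point outside it of norm at most $2R$. We obtain a unit vector $\mu$ such that

$$\langle\mu,\ \mathbf J(u)+D(v,\rho)-y\rangle\ge-2R\tag{4.5}$$

for all small pairs and all $y\in\mathcal K$. Letting $y_0\to-\infty$ shows that $\mu_0\ge0$. Taking $\rho=0$ and $y_0=J_0(u)-2\varepsilon$ gives (4.2). Taking $y$ nearest to $\mathbf J(u)$ gives

$$E\int\rho\,\Delta^\mu(v)\,dt\ge-2R-3\varepsilon\qquad\text{for all small pairs}.\tag{4.6}$$

Write $\Gamma=\Gamma_\mu(u)$. If $\Gamma\le\varepsilon$, the first bound in (4.3) holds. Otherwise, construct $\bar v$ and $\bar\rho$ for the cost $\sum_j\mu_jJ_j$, and put

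$$\kappa=(\delta/T)(\varepsilon/\Gamma)^{2/s}.$$

By (3.11), the pair $(\bar v,\kappa\bar\rho)$ is small, and (4.6) yields $\kappa\Gamma/2\le2R+3\varepsilon$. Thus $(\Gamma/\varepsilon)^{1-2/s}$ is bounded by a constant of the stated kind. This proves the first bound in (4.3), and (2.8) gives the second. □

When $K=\mathbb R^k$, (4.2) forces $\mu=(1,0,\dots,0)$. Proposition 3.2 therefore shows that the exponents in Theorem 4.1 are exact as well.

## 5. Conclusions

Under Assumption 2.1, the worst mean error in the stochastic maximum principle at an $\varepsilon$-optimal control has order exactly $\varepsilon^{(s-2)/s}$. The loss caused by controlling the noise is real for $s<4$ and disappears at $s=4$. The same expansion gives a multiplier rule for approximate solutions and a convergence theorem that applies to an entire sequence of controls.

We have assumed that the costs, like the dynamics, are Lipschitz in the state. Our bound for the algorithm counts iterations only. It does not limit the number of switches introduced in Step 3.
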